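# Undecidability of the Generalized Queue Replacement Principle in Dynamic User Equilibrium Assignment with Route and Departure Time Choice

Claude

*Autonomous unpublished manuscript*

**Keywords:** dynamic user equilibrium; route and departure time choice; linear programming; queue replacement principle; undecidability

**Abstract.** The generalized queue replacement principle (GQRP) holds when the queueing delays of some dynamic user equilibrium coincide with some optimal shadow prices of a linear program. Sakai, Akamatsu and Satsukawa gave a test for a given pattern of prices and asked for a complete characterization of the principle. This study proves that, in the exact continuous-time model, no algorithmically checkable characterization exists. For any admissible rational early and late penalty rates, we construct one acyclic network, with one origin and one destination, on which no algorithm can decide from the total demand whether the GQRP holds. For acyclic single-origin networks with rational data and linear early and late penalties, the result is sharp in two ways. Failure of the principle can always be confirmed by a finite computation, and the principle is decidable when the shadow prices are unique.

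## 1 Introduction

Dynamic user equilibrium (DUE) assignment with route and departure time choice is a standard model of the morning commute. Its exact solution is difficult because the queues along a route interact through the times at which users reach them.

Queue replacement avoids this difficulty by reading the equilibrium delays from the shadow prices of a linear program (LP). The idea is classical for a single bottleneck (Vickrey, 1969; Iryo and Yoshii, 2007). It has been established under suitable conditions for corridors (Fu et al., 2022; Sakai et al., 2024), most recently with heterogeneous preferred arrival times (arXiv:2612.07158). Sakai et al. (2025) extended it to route choice as the *generalized queue replacement principle* (GQRP). They compute candidate prices with one LP and test them with a second, `[FLOW-LP]`. They also give a sufficient condition for the GQRP and leave a complete characterization open.

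Their test settles whether a *given* candidate is an equilibrium delay pattern. When capacities are tied, there are many candidates. For two equal bottlenecks in series, the LP may divide the price between them arbitrarily, whereas the equilibrium queue forms upstream. The test can therefore reject the solver's output although another optimal solution is an exact equilibrium. One would hope to repair this with a rule for choosing among optimal solutions.

This study shows that no such repair yields a decision procedure. For every counter machine, we construct a single-origin network and demands $Q_1,Q_2,\ldots$ such that the GQRP holds at $Q_N$ exactly when the machine runs forever on input $N$. If the machine halts, even the equilibrium travel cost differs from the LP's prediction. The same network works for all penalty rates below prescribed bounds, with the demands rescaled.

The construction has two steps. First, a linear system with reflecting constraints performs the whole computation in bounded time. Second, this system is realized by equilibrium queues that move *inside the optimal set of the LP*. The LP remains simple: it has an optimal flow that uses only two nonzero static patterns.

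Several earlier results are close to this work. Frascaria and Olver (2022) solved the single-origin system optimum by parametric minimum-cost flow. Frascaria et al. (2020) showed that first-best pricing can change users' costs in bottleneck networks. Our uniqueness lemma is a variant, for departure time choice, of the theorem of Olver et al. (2021), and its proof follows the potential method of Cominetti et al. (2022).

Gamarnik and Katz (2010) simulated counter machines by a reflected process with a cyclic clock, and we borrow that architecture. Their simulation takes unbounded time and may use any completely-$\mathcal S$ reflection matrix. Ours must fit into one rush hour, use a diagonally dominant matrix that bottlenecks can realize, and read its input from the demand. Spiraling reflected paths go back to Bernard and El Kharroubi (1991), and computation on shrinking time intervals appears in Asarin and Maler (1998).

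Section 2 gives the model and Section 3 the construction. Section 4 discusses its implications and proves the matching upper bounds. Section 5 concludes.

## 2 Model

### 2.1 Network and user

Consider an acyclic network with one origin $o$ and one destination $d$, in which every node lies on an $o$–$d$ path. Parallel links are allowed. Link $e=(i,j)$ has a point queue with capacity $\mu_e>0$ and a free flow travel time $c_e\ge0$. The shortest free flow time from $o$ to $d$ is $c_0$.

A mass $Q>0$ of identical users travels from $o$ to $d$. A user arriving at time $t\in\mathbb R$ pays the travel time plus
$$s(t)=\max\{-\beta t,\gamma t\},\qquad 0<\beta<1,\quad \gamma>0 .$$
This is the model of Sakai et al. (2025) with zero demand at the other nodes. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, entrywise for vectors and matrices.

### 2.2 Dynamic user equilibrium

All variables are indexed by the arrival time $t$ at $d$. The demand flow $q(t)$ and link flows $y_e(t)$ are nonnegative and integrable. The queueing delays $w_e(t)\ge0$ are locally absolutely continuous and vanish for all sufficiently early $t$. The travel time $\pi_i(t)$ is the distance from $i$ to $d$ under the lengths $c+w(t)$. For $e=(i,j)$, put
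$$a_e=\pi_i-\pi_j-c_e,\qquad r_i=1-\dot\pi_i,\qquad\text{so that}\quad \dot a_e=r_j-r_i .$$

**Definition 2.1.** A *DUE with cost $\rho$* satisfies (1) and, for almost every $t$, (2)–(6):
$$\int q(t)\,dt=Q, \tag{1}$$
$$y(t)\text{ is a static } o\text{–}d \text{ flow of value } q(t), \tag{2}$$
$$0\le \mu_e(\dot w_e+r_i)-y_e\ \perp\ w_e\ge0, \tag{3}$$
$$r_i\ge0, \tag{4}$$
$$0\le w_e-a_e\ \perp\ y_e\ge0, \tag{5}$$
$$0\le \pi_o+s-\rho\ \perp\ q\ge0. \tag{6}$$
A *$\rho$-equilibrium* satisfies (2)–(6), whatever its total demand.

We use the following standard reformulation (cf. Koch and Skutella, 2011).

**Lemma 2.1.** In a $\rho$-equilibrium, $w_e=a_e^+$, and almost everywhere
$$y_e=\omega_e\mu_e r_j,\quad\text{where }\omega_e\in[0,1],\quad \omega_e=1\text{ if }a_e>0,\quad \omega_e=0\text{ if }a_e<0. \tag{7}$$
Conversely, let $\pi$ be locally absolutely continuous with $\pi_d=0$, and let every other node always have an outgoing link with $a_e\ge0$. Then $\pi$ is the distance function for $w=a^+$, and (4) and (7) imply (3) and (5).

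**Proof.** See Appendix A.1. ∎

For $\rho>c_0$, the *rush hour* is $T_\rho=(t_0,t_1)=\{t:s(t)<\rho-c_0\}$. Call a $\rho$-equilibrium *regular* if every $t\in[t_0,t_1)$ is the left endpoint of an interval on which:

- $\pi$ is affine and $y$ is constant;
- every $r_i$ is positive;
- every node other than $d$ has positive outflow.

**Lemma 2.2.** If a regular $\rho$-equilibrium exists, then every $\rho$-equilibrium has the same $\pi$ and $w$, and the same $q$ almost everywhere.

**Proof.** See Appendix A.2. ∎

### 2.3 Cost determination problem and the GQRP

The two cost determination programs are
$$\texttt{[COST-LP-P]}\quad \min\int\Big(sq+\sum_e c_ey_e\Big)dt\quad\text{s.t. (1), (2), } 0\le y\le\mu,$$
$$\texttt{[COST-LP-D]}\quad \max\ Q\rho-\int\sum_e\mu_ew_e\,dt\quad\text{s.t. } w\ge0,\ w\ge a,\ \pi_o+s\ge\rho,\ \pi_d=0 .$$
A feasible pair is *complementary*, and hence optimal, if it satisfies (5) and (6) and has $y_e=\mu_e$ wherever $w_e>0$.

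**Lemma 2.3.** A complementary pair exists, and all optimal solutions of `[COST-LP-D]` have the same value $\rho=\rho^{\mathrm C}$. The pair can be chosen with a piecewise constant flow $y^{\mathrm C}$, nonzero exactly on $T_{\rho^{\mathrm C}}$, and a continuous piecewise linear $w$. For rational data this pair is computable.

**Proof.** See Appendix A.1. ∎

**Definition 2.2.** The *GQRP holds* if the cost pattern $(w,\pi,\rho)$ of some DUE is an optimal solution of `[COST-LP-D]`.

Equivalently, the delays $w$ of some DUE belong to some optimal solution, since a DUE attains the largest $\rho$ that is feasible for its $w$. Thus the GQRP holds exactly when at least one candidate passes the test of Sakai et al. (2025, Theorem 3.1). When the optimal $w$ is unique, this is their Definition 3.1.

## 3 Undecidability of Queue Replacement

### 3.1 Overview of the construction

A *counter machine* has finitely many instructions and nonnegative integer counters. One instruction, different from the first, halts. Each of the others either increments a counter and jumps, or branches on whether a counter is zero and decrements it if not. The input $N\ge1$ is placed in the first counter, and the other counters start at zero. Every recursively enumerable set of positive integers is the halting set of such a machine (Minsky, 1967).

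**Theorem 3.1.** Let a counter machine and rationals $\bar\beta\in(0,1)$ and $\bar\gamma>0$ be given. One can compute an acyclic single-origin network, with positive rational capacities and free flow times, and rationals $Q',Q''>0$ with the following property. For all $\beta\in(0,\bar\beta]$, $\gamma\in(0,\bar\gamma]$ and integers $N\ge1$, at the demand
$$Q_N=\Big(\frac1\beta+\frac1\gamma\Big)\Big(Q'+\frac{Q''}{N}\Big),$$

1. if the machine does not halt on $N$, the GQRP holds, and all DUEs with cost $\rho^{\mathrm C}$ share one delay pattern, which has infinitely many linear pieces;
2. if the machine halts on $N$, no DUE has cost $\rho^{\mathrm C}$, so the GQRP fails.

Taking a machine with an undecidable halting set gives the main consequence.

**Corollary 3.1.** For all rational $\beta\in(0,1)$ and $\gamma>0$, there is a fixed acyclic single-origin network on which no algorithm decides, from a rational demand $Q$, whether the GQRP holds. The same is true of the question whether some DUE has cost $\rho^{\mathrm C}$.

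The proof has two steps.

**Step 1: Simulation.** We build a reflected system driven by an input that rises and falls once. Its state returns to zero exactly when the machine does not halt.

**Step 2: Realization.** We turn its trajectory into a regular $\rho^{\mathrm C}$-equilibrium with LP-optimal delays. If the state does not return to zero, one queue empties too early, and the equilibrium carries fewer than $Q_N$ users.

### 3.2 Simulation step

A *reflected system* consists of an $n\times n$ matrix $M$, a vector $b$, and finitely many constraints $\nu^\top\xi\le\bar c_\nu$ on $\xi\in\mathbb R^n$. Here $\bar c_\nu\ge0$, and each normal has the form
$$\nu=\sigma\mathbf e_i+\sigma'\mathbf e_j\neq0,\qquad \sigma,\sigma'\in\{+1,-1\}.$$
The case $i=j$ gives a bound on one variable.

Let $\Lambda(\tau)=\min\{\tau,2P-\tau\}$ on $[0,2P]$. A *cycle of height $P$* is a Lipschitz path $\xi(\tau)$ that starts at $0$, satisfies the constraints, and solves
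$$M\xi'=b\Lambda'-\sum_\nu z_\nu\,\nu \tag{8}$$
almost everywhere, with multipliers $z_\nu\ge0$ that vanish on slack constraints. We also require each $\tau<2P$ to be the left endpoint of an interval on which $\xi'$ and $z$ are constant.

**Proposition 3.1.** From a counter machine and a rational $\alpha>0$, one can compute a reflected system with rational data and the following properties.

- **(a)** $M$ has a positive diagonal and is strictly diagonally dominant by rows and by columns. Its last column is $\mathbf e_n$, and $\sum_{j<n}|M_{nj}|\le\alpha$. The only constraints involving $\xi_n$ are $\xi_n\ge0$ and an upper bound.
- **(b)** For every $N\ge1$ there is a cycle of height $P=3+1/N$ with $|\xi_k|,|\xi_k'|,z_\nu\le1$.
- **(c)** On $[P+5/2,2P]$ this cycle is constant, $\xi_k=0$ for $k<n$, and the multipliers of the constraints on $\xi_n$ vanish. The final value of $\xi_n$ is positive exactly when the machine halts on $N$.

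**Proof.** See Appendix A.3. ∎

### 3.3 Realization step

#### 3.3.1 The network

Apply Proposition 3.1 with $\alpha=1/(4+4\bar\gamma)$. Define the positive numbers
$$R_k=M_{kk}-\sum_{j\ne k}|M_{kj}|,\qquad R'_k=M_{kk}-\sum_{j\ne k}|M_{jk}| .$$
Fix a rational $\eta\in(0,\alpha/2]$ with $\eta|b_k|<\alpha R_k$ for all $k$.

The network consists of *lanes*: two lanes $k^+,k^-$ for each variable, a driver lane $\mathsf D$, and a ground lane $\mathsf G$. For $u=k^\sigma$, put $A_u=(1-2\alpha)\min\{R_k,R'_k\}$ and define nonnegative weights
$$L_{u,j^\sigma}=M_{kj}^-,\qquad L_{u,j^{-\sigma}}=M_{kj}^+\qquad(j\neq k),$$
$$L_{u\mathsf D}=\alpha R_k+\sigma\eta b_k,\qquad L_{u\mathsf G}=R_k-A_u-L_{u\mathsf D},\qquad L_{\mathsf Gu}=R'_k-A_u .$$
The last three weights are positive. Set $L_{\mathsf{DG}}=\sum_uL_{u\mathsf D}$, set all other weights to zero, and let $A_{\mathsf D}=A_{\mathsf G}=1+\bar\gamma\sum_{u,v}L_{uv}$.

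For $u=k^\sigma$, the outgoing and incoming weights both sum to $M_{kk}-A_u$. Lane $\mathsf D$ is balanced by definition, so $\mathsf G$ is balanced as well. Thus
$$L_u:=\sum_vL_{uv}=\sum_vL_{vu}>0\quad\text{for every lane }u. \tag{9}$$
For $u=n^\pm$, property (a) gives $L_u=1-A_u\le3\alpha$, and hence
$$A_u-\bar\gamma L_u\ge1/4 . \tag{10}$$

Lane $u$ has nodes $(u,0),\ldots,(u,m)$. The links are listed below, with $\ell=1,\ldots,m$. The large integers $m$ and $U$ are fixed in Section 3.3.2.

| Type | Link | Capacity | Free flow time |
|---|---|---|---|
| entry | $o\to(u,0)$ | $A_u$, but $U$ for $u=\mathsf D$ | $1$ |
| exit | $(u,m)\to d$ | $A_u$, but $U$ for $u=\mathsf G$ | $1$ |
| short | $(u,\ell-1)\to(v,\ell)$ if $L_{uv}>0$ | $L_{uv}/m$ | $1$ |
| lane | $(u,\ell-1)\to(u,\ell)$ | $U$ | $5$ |
| cross | $(u,\ell-1)\to(v,\ell)$ for a constraint $\nu$ | $U$ | $5+\eta\bar c_\nu$ |

A constraint with $\nu=\sigma\mathbf e_i+\sigma'\mathbf e_j$ has two cross links in each layer, with $(u,v)=(i^\sigma,j^{-\sigma'})$ and $(u,v)=(j^{\sigma'},i^{-\sigma})$. The network is acyclic, and $c_0=m+2$.

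#### 3.3.2 An equilibrium

Fix $N$, $\beta$ and $\gamma$, and put
$$P=3+1/N,\qquad \rho=c_0+4m+P,\qquad \lambda(t)=4m+P-s(t).$$
Let $\pi_o=c_0+\lambda^+$ and $\pi_{(u,\ell)}=m+1-\ell+p(u,\ell)$, with $p$ defined below. Outside the rush hour, $p$ and all flows are zero. The rush hour has three periods.

**Early period ($t<0$, $0<\lambda<4m$).** Set $p(u,\ell)=(\lambda-4\ell)^+$. Nodes at level $\ell$ have rate $r_\ell=1-\beta$ if $\lambda>4\ell$, and $r_\ell=1$ otherwise.

Entry and exit links of lane $u$ carry $L_u/m$. A short link into level $\ell$ carries $r_\ell L_{uv}/m$, and the lane link into $(u,\ell)$ carries $(1-r_\ell)L_u/m$. Cross links are unused. Flow is conserved by (9).

Entry and exit links have $a_e=0$, and short links have $a_e\ge0$. Lane and cross links have $a_e\le0$, with equality on every used lane link.

**Late period ($t>0$, $0<\lambda<4m$).** Set $p(u,\ell)=\min\{\lambda,4(m-\ell)\}$. Entry and exit links carry $L_u/m$, short links carry $L_{uv}/m$, and the other links are unused. The signs of $a_e$ are as before. The head of a short link has rate $1$ or $1+\gamma$, and in the second case $a_e=0$.

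**Middle period ($\lambda\ge4m$).** Run the cycle of Proposition 3.1 with $\tau=P+\beta t$ for $t\le0$ and $\tau=P+\gamma t$ for $t\ge0$. Then $\Lambda=\lambda-4m$. Set $p(u,\ell)=4(m-\ell)+x_u$, where
$$x_{\mathsf D}=\Lambda,\qquad x_{\mathsf G}=0,\qquad x_{k^\sigma}=\alpha\Lambda+\sigma\eta\xi_k\ \text{ truncated to }[0,\Lambda].$$
All $x_u$ vanish at both ends of this period, so $\pi$ is continuous. Each $\dot x_u$ lies between $0$ and $\dot\Lambda$. The nodes of lane $u$ therefore have a common rate $r_u=1-\dot x_u\ge1-\bar\beta$.

For $k<n$, we have $|\xi_k|\le\Lambda$, because $\xi_k$ is 1-Lipschitz in $\tau$ and vanishes at both ends. The same bound holds for $\xi_n$ when $\tau\le P$. For $P\le\tau\le P+5/2$, we have $\eta\xi_n\le\alpha/2\le\alpha\Lambda$. Hence truncation affects only the lanes $n^\pm$, only after $\tau=P+5/2$, and only if the machine halts. In that case $x_{n^+}=\Lambda$ and $x_{n^-}=0$, each on a final interval of positive length.

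The values of $a_e$ are:

- $\Lambda-x_u\ge0$ on entry links and $x_u\ge0$ on exit links;
- $4+x_u-x_v\ge0$ on short links, since $P\le4$;
- $0$ on lane links;
- $\eta(\nu^\top\xi-\bar c_\nu)\le0$ on cross links.

Truncation preserves the last inequality, since it only moves $x_{n^+}-x_{n^-}$ toward zero.

Let each short link carry $r_vL_{uv}/m$, and let each cross link of constraint $\nu$ carry $\eta z_\nu\dot\tau/m$. A used cross link then has $a_e=0$. Write $\zeta_u^{\rm out}$ and $\zeta_u^{\rm in}$ for the total cross flows out of and into lane $u$. By (9), the entry flow of lane $u$ must exceed its exit flow by
$$\Delta_u=\sum_vL_{uv}(\dot x_u-\dot x_v)+\zeta_u^{\rm out}-\zeta_u^{\rm in}.$$

Consider an untruncated lane $u=k^\sigma$. By (a), it has no short link to $n^\pm$. The definitions of the weights and cross links give
$$\sum_vL_{uv}(\dot x_u-\dot x_v)=-A_u\dot x_u+\sigma\eta\,(M\dot\xi-b\dot\Lambda)_k,\qquad \zeta_u^{\rm out}-\zeta_u^{\rm in}=\sigma\eta\dot\tau\sum_\nu z_\nu\nu_k .$$
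Equation (8) now yields $\Delta_u=-A_u\dot x_u$. We can therefore choose the following flows.

| Lane | Entry flow | Exit flow |
|---|---|---|
| untruncated $k^\sigma$ | $A_ur_u$ | $A_u$ |
| $\mathsf D$, truncated $n^+$ | $A_u+\Delta_u$ | $A_u$ |
| $\mathsf G$, truncated $n^-$ | $A_u$ | $A_u-\Delta_u$ |

The links whose flows contain $\Delta_u$ have $a_e=0$. All other links in this table carry exactly $\mu_er_j$.

Truncated lanes have no cross flow, by (c). Thus, during truncation,
$$-\gamma L_{n^+}\le\Delta_{n^+}\le0,\qquad 0<\gamma L_{n^-\mathsf D}\le\Delta_{n^-}\le\gamma L_{n^-}. \tag{11}$$
By (10), the entry and exit flows of a truncated lane $u$ lie in $[1/4,A_u]$. Those of $\mathsf D$ and $\mathsf G$ are at least $1$. So all flows in the table have a positive lower bound independent of $m,N,\beta,\gamma$.

It remains to define the flows on lane links. Let $F^{\rm out}_u$ and $F^{\rm in}_u$ be the flows leaving and entering lane $u$ on the short and cross links of one layer. Both are $O(1/m)$, uniformly in $N,\beta,\gamma$, and $\Delta_u=m(F^{\rm out}_u-F^{\rm in}_u)$. Flow is conserved at every node if the $m$ lane links carry the arithmetic progression
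$$\text{from}\quad(\text{entry flow})-F^{\rm out}_u\quad\text{to}\quad(\text{exit flow})-F^{\rm in}_u .$$

Choose $m$ so large that both ends are always positive and $L_u/m\le(1-\bar\beta)A_u$ for all $u$. Then choose $U$ so that $(1-\bar\beta)U$ exceeds every $A_u$ and every link flow above. By (b), both choices are computable and independent of $N,\beta,\gamma$.

Conditions (2), (4), (6) and (7) now hold in all three periods. By Lemma 2.1 we have a $\rho$-equilibrium, and it is regular by construction.

### 3.4 Proof of Theorem 3.1

Define a flow $y^{\mathrm C}$ that saturates all short links throughout the rush hour. In the early and late periods, it sends $L_u/m$ on the entry and exit links of lane $u$. In the middle period, it sends $A_u$ on these links and $A_u-L_u/m$ on the lane links. It uses no other links.

This flow respects the capacities, and its total value is
$$\Big(\frac1\beta+\frac1\gamma\Big)\Big(4\sum_uL_u+P\sum_uA_u\Big)=Q_N,$$
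where $Q''=\sum_uA_u$ and $Q'=4\sum_uL_u+3Q''$.

Compare it with the cost pattern of Section 3.3.2. Every link used by $y^{\mathrm C}$ has $a_e\ge0$, and every link with $a_e>0$ is saturated by $y^{\mathrm C}$. Also $\pi_o+s=\rho$ during the rush hour. The pair is complementary, so the cost pattern is optimal for `[COST-LP-D]` at demand $Q_N$, and $\rho=\rho^{\mathrm C}$. This is true whether or not the machine halts.

The exit flows of the $\rho$-equilibrium agree with $y^{\mathrm C}$ except in two places. In the middle period, lane $\mathsf G$ has the excess $\sum_vL_{\mathsf Gv}\dot x_v$, which integrates to zero. While truncated, lane $n^-$ has the deficit $\Delta_{n^-}$, which is positive by (11).

If the machine does not halt, there is no truncation. The $\rho$-equilibrium carries exactly $Q_N$, so it is a DUE and the GQRP holds. By Lemma 2.2, every DUE with cost $\rho^{\mathrm C}$ has the same delays. The exit delays $x_u$ of the lanes of the clock in Appendix A.3 have infinitely many linear pieces.

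If the machine halts, the $\rho$-equilibrium carries strictly less than $Q_N$. By Lemma 2.2, so does every $\rho^{\mathrm C}$-equilibrium. Hence no DUE has cost $\rho^{\mathrm C}$, and the GQRP fails by Lemma 2.3. ∎

## 4 Discussion

### 4.1 Policy implications

The welfare analysis of Sakai et al. (2025, Section 4.1) uses the equality of the equilibrium cost and $\rho^{\mathrm C}$. By Corollary 3.1, this equality is itself undecidable.

They also propose flattening the schedule delay cost to secure the GQRP. In Theorem 3.1, the answer does not change as $\beta$ and $\gamma$ decrease, provided the demand is rescaled to keep $\rho^{\mathrm C}$ fixed. So no positive upper bound on the slopes makes the question decidable. Their sufficient condition is unaffected, because it assumes that queues form only on links leaving a node with positive demand flow.

### 4.2 Algorithmic implications

In case 1 of Theorem 3.1, `[FLOW-LP]` rejects every candidate with finitely many linear pieces, although the GQRP holds. The next theorem shows what can still be computed.

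**Theorem 4.1.** Consider acyclic single-origin instances with rational $\mu,c,Q,\beta,\gamma$.

1. There is an algorithm that stops exactly on the instances where the GQRP fails.
2. There is an algorithm that decides the GQRP on all instances whose optimal $w$ in `[COST-LP-D]` is unique almost everywhere.

**Proof.** See Appendix A.4. ∎

Part 1 and Theorem 3.1 show that, on this class, the GQRP is $\Pi^0_1$-complete: it is exactly as hard as non-halting. Part 2 is the test of Sakai et al. (2025) in finite form. It shows that non-unique shadow prices are essential to the construction.

## 5 Conclusion

In the continuous-time model, the GQRP has no algorithmically checkable characterization, even on one single-origin network with the demand as the only input. Equilibrium queues can carry out an arbitrary computation while remaining optimal shadow prices of the LP.

The result concerns exact equality and uses exactly tied capacities. The demand deficit in the halting case decays geometrically with the machine's running time. The theorem therefore does not limit queue replacement as an approximation, or on a fixed time grid. Whether the principle is decidable for restricted topologies with ties, such as series-parallel networks, is not settled here.

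## Appendix A. Proofs

### A.1 Proofs of Lemmas 2.1 and 2.3

**Lemma 2.1.** Wherever $\min\{w_e,w_e-a_e\}>0$, conditions (5) and (3) give $y_e=0$ and $\dot w_e=-r_i\le0$. Hence also $\dot w_e-\dot a_e=-r_j\le0$. The minimum is initially zero, so it stays zero, which means $w_e=a_e^+$.

Almost everywhere on $\{a_e\ge0\}$, we have $\dot w_e=\dot a_e$, so the first expression in (3) is $\mu_er_j-y_e$. On $\{a_e<0\}$, condition (5) says $y_e=0$, and (3) then follows from (4). This proves (7) and the converse implication.

Finally, $c_e+a_e^+\ge\pi_i-\pi_j$, with equality when $a_e\ge0$. Following such links to $d$ shows that $\pi$ is the distance function. ∎

**Lemma 2.3.** For a parameter $\lambda$, maximize $\lambda|f|-c^\top f$ over static flows $0\le f\le\mu$, where $|f|$ is the flow value. The dual minimizes $\mu^\top w$ subject to $w\ge0$, $w\ge a$, $\pi_o\ge\lambda$ and $\pi_d=0$.

The optimal value is convex and piecewise linear in $\lambda$. It is zero for $\lambda\le c_0$ and has positive slope afterward. A single flow $f(\lambda)$ is optimal between consecutive breakpoints. Interpolating optimal dual solutions gives a continuous piecewise linear optimal dual on any bounded range. For $\lambda\le c_0$, we take $w=0$ and the free flow distances.

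There is a unique $\rho>c_0$ with $\int|f(\rho-s(t))|\,dt=Q$. Substituting $\lambda=\rho-s(t)$ gives a complementary pair of the stated form. For rational data, it is computable by parametric linear programming.

Any other optimal $(w',\pi',\rho')$ is complementary to the same flow. Almost everywhere in $T_\rho$, a used path gives $\rho'=s+\pi'_o\ge s+c_0$, so $\rho'\ge\rho$. Almost everywhere outside $T_\rho$, we have $w'=0$ and $\rho'\le s+c_0$, so $\rho'\le\rho$. ∎

### A.2 Proof of Lemma 2.2

Mark the regular equilibrium with a star, and take any other $\rho$-equilibrium. Both have zero flow outside $T_\rho$, since $\pi_o\ge c_0$. By (3) and (4), delays cannot grow there. Thus $\pi=\pi^*$ up to $t_0$.

Let $t'\le t_1$ be the last time up to which $\pi=\pi^*$, and suppose $t'<t_1$. Take an interval $J$ starting at $t'$ as in the definition of regularity. Shorten it so that every nonzero $a_e(t')$ keeps its sign in both equilibria. On $J$, the quantities $r^*$, $\omega^*$ and $q^*>0$ are constant, and $\pi_o^*=\rho-s$.

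Put $\varphi_i=r_i/r_i^*\ge0$. Then $\varphi_d=1$, and $\varphi_o=1$ almost everywhere on $\{q>0\}$. If $y_e>0$, then $\varphi_j>0$ by (7). Also $\varphi_i>0$, since either $i=o$ or $i$ has positive inflow. Flow conservation therefore gives
$$\sum_{e:\,y_e>0}y_e\log(\varphi_j/\varphi_i)=0 .$$

For $y_e>0$, the inequality $\log x\ge1-1/x$ gives
$$y_e\log(\varphi_j/\varphi_i)\ge\mu_er_j^*\omega_e(\varphi_j-\varphi_i),$$
with equality only if $\varphi_i=\varphi_j$. For $y_e=0$, we have $\omega_e\varphi_j=0$, so the right-hand side is nonpositive. Hence
$$\Gamma:=-\sum_e\mu_er_j^*\omega_e(\varphi_j-\varphi_i)\ge0,$$
and $\Gamma=0$ forces $\omega_e(\varphi_j-\varphi_i)=0$ for all $e$.

Conservation of $y^*$ gives $\sum_e\mu_er_j^*\omega^*_e(\varphi_j-\varphi_i)=q^*(1-\varphi_o)$. Consequently,
$$\Gamma+q^*(1-\varphi_o)+\sum_e\mu_eE_e=0,\qquad E_e:=r_j^*(\omega_e-\omega_e^*)(\varphi_j-\varphi_i). \tag{12}$$

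Each term of (12) has a nonnegative integral over $[t',t]$, for every $t\in J$. For $\Gamma$ this is clear. The integral of $1-\varphi_o$ is $(\pi_o(t)-\pi_o^*(t))/r_o^*$, which is nonnegative by (6). If $a_e(t')\ne0$, then $E_e=0$. If $a_e(t')=0$, then
$$E_e=\frac{d}{dt}\big(a_e^+-\omega_e^*a_e\big)+(\omega_e-\omega_e^*)(r_i^*-r_j^*)\varphi_i .$$
The differentiated function is nonnegative and vanishes at $t'$. The last product is nonnegative, because $r_j^*>r_i^*$ implies $\omega_e^*=1$, and $r_j^*<r_i^*$ implies $\omega_e^*=0$.

All these integrals therefore vanish for every $t$, so each term of (12) is zero almost everywhere. From $\Gamma=0$ and $E_e=0$ we get $\omega^*_e(\varphi_j-\varphi_i)=0$. Following links with $y_e^*>0$ to $d$ gives $\varphi_i=1$ for all $i$. Thus $\pi=\pi^*$ on $J$, a contradiction.

So $\pi=\pi^*$ and $w=w^*$ up to $t_1$. A link with a positive delay at $t_1$ would have $y_e^*>0$ just before $t_1$, by (7) and regularity. It would then lie on a used path of length $\rho-s(t)$, which tends to $c_0$. This is impossible, so the delays vanish at $t_1$ and remain zero.

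Finally, for almost every $t\in T_\rho$, the set $S=\{i:r_i=1\}$ contains $d$ but not $o$. A link with exactly one end in $S$ has $\dot a_e\ne0$, and hence $a_e\neq0$ except on a null set. Its flow is determined by (7). So is $q$, the net flow into $S$. ∎

### A.3 Proof of Proposition 3.1

Let $\theta\in[0,P]$ be the time elapsed in the current half of the cycle. Thus $\Lambda'=1$ in the rising half and $\Lambda'=-1$ in the falling half. The sign $\doteq$ denotes rows of (8) with their multiplier terms omitted. Put $\delta=1/(8N)$.

#### A.3.1 The machine as a matrix iteration

We use a standard encoding (cf. Siegelmann and Sontag, 1995). Represent a configuration by the indicators $I_i$ of the current instruction and the counters $C_j$. If instruction $i$ tests counter $j$, then $(I_i-C_j)^+$ indicates that $i$ is current and the counter is zero. The next configuration is an integer linear function of $I$, $C$ and these numbers. We let $I$ become zero after the halting instruction.

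One step thus has the form $v\mapsto(W_2(W_1v)^+)^+$. Let
$$W=\begin{pmatrix}0&W_2\\W_1&0\end{pmatrix},\qquad v_{l+1}=(Wv_l)^+ .$$
In the first block of coordinates, call the first instruction *start*, the first counter *in*, and the halting instruction *halt*.

From $v_0=\mathbf e_{\rm start}+N\mathbf e_{\rm in}$, the halt coordinate is nonzero for exactly one $l$ if the machine halts, and never otherwise. From $v_0=\mathbf e_{\rm in}$, all indicators stay zero.

#### A.3.2 Reading the input

Introduce five variables:
$$f_1'\doteq\Lambda',\quad 0\le f_1\le1;\qquad\qquad f_2'\doteq\Lambda',\quad 0\le f_2\le\tfrac12;$$
$$f_3'\doteq\Lambda',\quad f_4'\doteq7\Lambda',\quad 0\le f_3\le f_4\le5;$$
$$f_5'\doteq\Lambda'-\tfrac14(f_3'+f_4')+2f_1',\quad 0\le f_5\le\tfrac12 .$$

In the rising half, take $f_1=\min\{\theta,1\}$, $f_2=\min\{\theta,\frac12\}$, $f_3=\theta$ and $f_4=\min\{7\theta,5\}$. The right-hand side for $f_5$ equals $1$ until $\theta=5/7$ and stays positive afterward. So $f_5=f_2$.

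In the falling half, take $f_1=(1-\theta)^+$, $f_2=(\frac12-\theta)^+$, and
$$f_3+f_4=(P+5-8\theta)^+,\qquad f_3=\min\{P-\theta,\tfrac12(f_3+f_4)\}.$$
Once $f_3$ and $f_4$ meet, the constraint $f_3\le f_4$ has multiplier $3$. They reach zero at $\theta=1+\delta$. Afterward that multiplier is $7$, and the constraint $f_3\ge0$ contributes $8$.

The right-hand side for $f_5$ is then $+1$ on $(1,1+\delta)$ and $-1$ elsewhere. Hence $\psi=f_5-f_2$ is zero in the rising half, and in the falling half it is the pulse
$$\psi(\theta)=(\delta-|\theta-1-\delta|)^+ .$$
All five variables are zero for $\theta\ge5/4$ in the falling half.

We describe the remaining variables first for $\theta\ge1$ in the falling half.

#### A.3.3 The clock

Let $g,h\in\mathbb R^3$, and let $J(g_1,g_2,g_3)=(g_2,g_3,-g_1)$. Impose
$$(136I-J+121J^2)\,g'\doteq0,\qquad h'\doteq1036\,\Lambda'\mathbf 1,\qquad \pm g_i\le h_i .$$
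The matrix is strictly diagonally dominant by rows and columns, since $136>1+121$.

*Step $k$*, for $k=0,1,\ldots$, starts at $\theta_k=\frac52-\frac32\,3^{-k}$ and lasts $3^{-k}$. During it, set
$$g=J^k\big[3^{-k}(0,9,12)+(\theta-\theta_k)(3,-5,-12)\big],\qquad h_i=|g_i| .$$
This path is continuous because $J(0,9,12)=3\,(3,4,0)$. Inside step $k$, the sign vector of $g$ is $\sigma=J^k\mathbf 1$. Direct multiplication gives
$$(137I-J+121J^2)(3,-5,-12)=-1036\,(1,1,1).$$
Therefore $(136I-J+121J^2)g'=-1036\sigma-g'$. Both equations hold if the tight constraint $\sigma_ig_i\le h_i$ has multiplier $1036+h_i'>0$. For $\theta\ge5/2$, set $g=h=0$ and give all six constraints the multiplier $518$.

The velocity $h'$ cycles through the three cyclic shifts of $(3,-5,-12)$. They are linearly independent, with determinant $\pm2366$. Hence there are rational linear forms $\chi_0,\chi_1,\chi_2$ in $h'$ such that $\chi_j=1$ in steps $k\equiv j\pmod3$ and $\chi_j=0$ in the other steps. All three vanish for $\theta>5/2$.

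#### A.3.4 The registers

Take vectors $X^0,X^1,X^2\ge0$, indexed modulo 3. The first two have the dimension of $W$, and $X^2$ has twice that dimension. Let
$$B_1=I,\qquad B_2=\begin{pmatrix}W^+\\W^-\end{pmatrix},\qquad B_0=\begin{pmatrix}I&-I\end{pmatrix}.$$
Choose a rational $\varepsilon>0$ so that all absolute row and column sums of each $\varepsilon B_j$ are at most $1/3$. Impose
$$(X^j)'+\varepsilon B_j(X^{j-1})'\doteq-(\chi_j+\chi_{j+1})\mathbf 1,$$
and add $-\varepsilon\psi'$ to the right-hand side for $X^1_{\rm start}$. The last variable is $Y\ge0$, with
$$Y'+(X^1_{\rm halt})'\doteq0 .$$
At $\theta=1$, let $X^0=\frac18\mathbf e_{\rm in}$ and $X^1=X^2=0$, $Y=0$.

Ignore the pulse for the moment. Suppose step $k\equiv j$ starts with $X^j=V_k$, where $0\le V_k\le3^{-k}\mathbf 1$, and with the other two vectors zero. Then a solution during the step is
$$X^j=\big(V_k-(\theta-\theta_k)\mathbf 1\big)^+,\qquad X^{j+1}=\big(\varepsilon B_{j+1}(V_k-X^j)\big)^+,\qquad X^{j+2}=0 .$$
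We check the three equations in turn.

- Since $X^{j-1}=0$, each entry of $X^j$ falls at unit speed until its constraint stops it.
- $X^{j+1}$ has no clock term. Each entry of $B_{j+1}(V_k-X^j)$ starts at zero and is monotone. For $B_0$, this holds because $\min\{x,t\}-\min\{x',t\}$ is monotone in $t$. Reflection at zero thus gives the positive part.
- $X^{j+2}$ has clock term $-1$, and its coupling term is at most $1/9$ in absolute value. A positive multiplier holds it at zero.

The step ends with $X^{j+1}=V_{k+1}:=\varepsilon(B_{j+1}V_k)^+\le3^{-k-1}\mathbf 1$ and the other vectors zero.

The pulse lies within step 0. It leaves $X^1_{\rm start}$ at zero while $\psi$ rises, and raises it at speed $\varepsilon$ while $\psi$ falls. The bound on the coupling term of $X^2$ is unchanged. Therefore
$$V_1=\varepsilon\delta(\mathbf e_{\rm start}+N\mathbf e_{\rm in}),\qquad V_{3l+1}=\varepsilon^{3l+1}\delta\,v_l .$$
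The registers tend to zero as $\theta\to5/2$ and remain there.

If the machine does not halt, $X^1_{\rm halt}$ and $Y$ stay zero. If it halts, $X^1_{\rm halt}$ rises and falls exactly once. Then $Y$ is held at zero during the rise, becomes positive during the fall, and is constant afterward. In both cases its multiplier is zero for $\theta\ge5/2$.

#### A.3.5 Completing the cycle

Write $\hat\xi=(g,h,X,Y)$, and let $\mathcal K$ be the cone defined by its constraints so far. Let $\kappa$ have $g$-part zero and all other entries $24$. Add the mirrored constraints, so that $\hat\xi$ is confined to the convex set $\mathcal K\cap(\kappa-\mathcal K)$. They have the permitted form, and this set contains $0$, $\kappa$ and the path above.

For $0\le\theta\le1$ in the falling half, let $\hat\xi$ move at constant velocity from $\kappa$ to its prescribed value at $\theta=1$, with zero multipliers. All terms in its equations are constant on this interval, and $f_1'=-1$. Adding a suitable multiple of $f_1'$ to each equation makes it hold. These multiples do not depend on $N$, and they have no effect for $\theta>1$.

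Let $\hat\xi^{\,0}(\theta)$ be the falling path obtained in the same way with $\psi\equiv0$. It follows the iteration from $\mathbf e_{\rm in}$, so it goes from $\kappa$ to $0$. In the rising half, $\psi=0$, while $\Lambda'$ and $f_1'$ have the opposite signs. Hence $\kappa-\hat\xi^{\,0}(\theta)$ solves the equations there, with each multiplier moved to the mirrored constraint. It goes from $0$ to $\kappa$, as required.

We now have a full cycle. Its breakpoints accumulate only from the left, at $\theta=5/2$ in each half. Its values, velocities and multipliers have explicit bounds independent of $N$.

Finally, order the variables in the blocks
$$f_1;\quad f_2;\quad (f_3,f_4);\quad f_5;\quad (g,h);\quad X;\quad Y.$$
The matrix $M$ is block lower triangular, and its diagonal blocks are strictly diagonally dominant by rows and columns. Each constraint involves only one block.

Multiply the variables, equations, bounds and multipliers of block $i=1,\ldots,7$ by $\varepsilon_0^{\,i}$. The diagonal blocks are unchanged, while block $(i,j)$ is multiplied by $\varepsilon_0^{\,i-j}$. For a small rational $\varepsilon_0$, properties (a)–(c) hold, with $\xi_n$ the rescaled $Y$. ∎

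### A.4 Proof of Theorem 4.1

Use Lemma 2.3 to compute $\rho=\rho^{\mathrm C}$, the flow $y^{\mathrm C}$ and the optimal value $Z$.

**Part 1.** Suppose a DUE has an optimal cost pattern. It is complementary to $y^{\mathrm C}$, so $w=0$ outside $T_\rho$ and $\pi_o=\rho-s$ inside. Moreover, $y^{\mathrm C}_e=\mu_e$ where $a_e>0$, and $y^{\mathrm C}_e=0$ where $a_e<0$.

We claim that $r_i\le1+\gamma$ almost everywhere. Otherwise, on a set of times of positive measure, the set $S$ of nodes attaining $\bar r=\max_ir_i$ contains neither $o$ nor $d$. At almost all these times, each link with exactly one end in $S$ has $a_e\ne0$, and thus $y_e=y_e^{\mathrm C}r_j$. Conservation of $y$ and $y^{\mathrm C}$ on $S$ gives
$$\sum_{e\text{ leaving }S}y_e^{\mathrm C}(\bar r-r_j)=0 .$$
But a shortest path from $S$ to $d$ leaves $S$ on a link with $a_e>0$, which contributes a positive term. This proves the claim.

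Thus $\pi$ and the cumulative flows $Y_e(t)=\int_{t_0}^ty_e$ have known Lipschitz constants. Let $\mathcal C$ be the compact set of pairs $(\pi,Y)$ on $[t_0,t_1]$ with these constants, with $Y(t_0)=0$, and with $\pi(t_0)$ equal to the free flow distances. By Lemma 2.1, the GQRP holds exactly when some element of $\mathcal C$ satisfies all of the following:

- $\pi_d=0$, $\pi_o=\rho-s$ and $\pi(t_1)=\pi(t_0)$;
- every node other than $d$ always has an outgoing link with $a_e\ge0$;
- each $Y(t)$ is a static flow, and $Y(t_1)$ has value $Q$;
- $Y_e$ and $H_e:=\mu_e(t-\pi_j)-Y_e$ are nondecreasing;
- $\int a_e^-\,dY_e=\int a_e^+\,dH_e=0$;
- $Q\rho-\sum_e\mu_e\int a_e^+\,dt=Z$.

Let $\Phi$ be the sum of the largest absolute violations of these conditions. On $\mathcal C$, it is Lipschitz in the uniform norm with a computable constant. For the Stieltjes integrals, this follows by integration by parts.

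The set $\mathcal C$ has computable finite nets of rational piecewise linear functions, of any fineness, and $\Phi$ can be evaluated on them. So $\min_{\mathcal C}\Phi$ is attained and computable to any accuracy. The GQRP fails exactly when this minimum is positive, which refining the net eventually certifies.

**Part 2.** The only possible delay pattern is the piecewise linear $w$ of Lemma 2.3. Its distances $\pi$ are also piecewise linear and computable. Divide $T_\rho$ into finitely many intervals on which $w$ and $\pi$ are affine and each $w_e$ and $w_e-a_e$ has constant sign.

On each interval, (2)–(6) form a fixed system of linear equations and inequalities in $(q(t),y(t))$. Averaging a solution over each interval preserves these conditions and (1). The GQRP is therefore equivalent to the feasibility of a finite rational LP. ∎
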